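# Provable Acceleration of Momentum for Polyak–Łojasiewicz Functions when the Hessians Nearly Commute

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is worst-case optimal for $L$-smooth functions satisfying the $\mu$-Polyak–Łojasiewicz (PL) inequality. We show that this barrier requires Hessians that are far from commuting. Suppose that, in some unknown orthonormal basis, every Hessian is within $\rho$ of a diagonal matrix. Every twice continuously differentiable $L$-smooth function has this property for some $\rho\le L$. With $\kappa=L/\mu$, we prove that a momentum method with constant parameters and random step lengths reduces the expected optimality gap by a factor $\epsilon$ in
$$O\Big(\Big(\sqrt\kappa\,\log\kappa+\frac{\sqrt{L\rho}}{\mu}\Big)\log\frac1\epsilon\Big)$$
iterations, from any starting point and in any dimension. The result needs no convexity, no condition on the average Hessian, no Lipschitz Hessian and no burn-in. We also prove a lower bound for all randomized first-order methods. It matches up to a constant when $\rho\ge\mu\log^2\kappa$, and up to a factor $\log\kappa$ otherwise.

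## 1 Introduction

Heavy Ball (HB) (Polyak, 1964) and related momentum methods are mostly used on non-convex problems, where their advantage over gradient descent (GD) is hard to prove. The PL condition (Polyak, 1963) is a standard model for such problems. Under PL, GD needs $O(\kappa\log\frac1\epsilon)$ iterations, and Yue et al. (2023) showed that this cannot be improved in general. Acceleration therefore requires further structure.

Wang et al. (2022) proposed such a structure. They assume that the Hessian is Lipschitz and that the non-convexity is *averaged out*, meaning that the mean Hessian between the iterate and a minimizer is positive definite. Their theorem states an accelerated rate for HB after $\tilde\Theta(\kappa)$ iterations, which is about the time GD needs to solve the problem. An erratum adds a co-diagonalization condition, verifies it for diagonal Hessians, and leaves the general high-dimensional case open.

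We show that approximate co-diagonalization is enough on its own, and we determine how the complexity depends on the quality of the approximation.

**Definition 1.** A function $f$ is **$\rho$-co-diagonalizable** on a set $\mathcal X$ if there is an orthogonal matrix $U$ such that, for every $w\in\mathcal X$, the matrix $U^\top\nabla^2f(w)U$ is within $\rho$ in spectral norm of some diagonal matrix. If no set is named, then $\mathcal X=\mathbb R^d$.

The diagonal matrix may depend on $w$, so the eigenvalues can change sign and vary arbitrarily fast. The case $\rho=0$ says that the Hessians commute. The case $\rho=L$ is no restriction at all.

> **Algorithm 1: Aggregated momentum with random step lengths**
>
> Required: $L$ and an integer $n\ge2$.
>
> Set $\beta_j=1-2^{-j}$ for $1\le j\le n$. Set $c_j=\frac1{2n}$ for $j<n$, and $c_n=\frac{n+1}{2n}$.
>
> Init: $w_0\in\mathbb R^d$ and $v_0=m_0^1=\dots=m_0^n=0$.
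>
> For $t=1,2,\dots$
> 1. Draw $s_t\sim\mathrm{Exp}(1)$ independently and set $z_t=w_{t-1}+s_tv_{t-1}$.
> 2. Compute $g_t=\nabla f(z_t)$ and set $w_t=z_t-g_t/L$.
> 3. Set $m_t^j=\beta_jm_{t-1}^j+g_t$ for each $j$, and $v_t=-\frac1{2L}\sum_jc_j\beta_jm_t^j$.

The algorithm is rotation invariant and makes no attempt to learn $U$.

> **Theorem 1** (informal version of Corollary 1 and Theorem 3). On $L$-smooth, $\mu$-PL, $\rho$-co-diagonalizable functions, the randomized first-order complexity is
> $$\frac{\sqrt{L(\mu+\rho)}}{\mu}\,\log\frac1\epsilon,$$
> up to a constant if $\rho\ge\mu\log^2\kappa$, and up to a factor $O(\log\kappa)$ otherwise. Algorithm 1 attains it.

Our contributions are the following.

- We prove a global $O(\sqrt\kappa\log\kappa\log\frac1\epsilon)$ bound for every smooth PL function with commuting Hessians. The best exponent of $\kappa$ that we can extract from earlier work is $3/4$.
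- We give upper and lower bounds over the whole range $0\le\rho\le L$. As $\kappa\to\infty$, an unbounded speed-up over GD is possible if and only if $\rho/L\to0$. For the upper bound, the basis may vary from region to region.
- We extend the result to over-parametrized generalized linear models with arbitrary smooth PL losses, whose Hessians can be far from commuting.

Algorithm 1 is not Polyak's two-term recursion. With fixed parameters, that recursion fails to accelerate on smooth strongly convex functions (Goujaud et al., 2023), even in one dimension (Fotopoulos et al., 2026).

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $P_S$ for the projection onto a set $S$ of coordinates. A second subscript denotes a coordinate, as in $g_{t,i}$. Logarithms are natural.

**Definitions.** All objectives are $C^2$ and bounded below, and $f_*=\inf f$. A function is $L$-smooth if $\|\nabla^2f\|\le L$ everywhere. It is $\mu$-PL if $\|\nabla f\|^2\ge2\mu(f-f_*)$ everywhere. We assume $\kappa=L/\mu\ge2$. For Algorithm 1 we put
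$$T=2^n,\qquad\nu=16L/T^2 .$$
*Epoch* $k\ge0$ consists of the iterations $kT<t\le(k+1)T$. Epochs appear only in the analysis.

### 2.1 Prior analysis of acceleration under PL

**Prior approach 1 (comparison with a quadratic).** Wang et al. (2022) wait until the average Hessian changes slowly. A sign error in their proof has been reported (see Orvieto, 2026, Section 1.3), and nothing below relies on their results. Kassing and Weissmann (2024) prove an accelerated asymptotic rate for HB near the minimizers of a $C^4$ PL function. Orvieto (2026) obtains non-local rates for HB under strong convexity and bounds on higher derivatives.

**Prior approach 2 (relaxed convexity).** If $\nabla^2f\succeq-\rho I$, one can accelerate convex proximal subproblems (Carmon et al., 2018). Momentum also has guarantees under quasar-convexity (Hinder et al., 2020; Wang and Wibisono, 2023). Hermant (2026, Lemma 4.3) derives strong quasar-convexity from PL and an aiming condition. In one dimension, with a unique minimizer, this gives $\tilde O(\kappa^{3/4})$ iterations. Separable sums preserve strong quasar-convexity, so that bound extends to exactly commuting Hessians.

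**Prior approach 3 (random parameters).** Altschuler and Parrilo (2024) show that random step sizes give GD the fully accelerated asymptotic rate on separable strongly convex functions. He and Zhang (2026) accelerate HB on smooth convex functions with randomized schedules.

| Assumptions beyond smoothness and PL | Iterations to halve the gap | Ref. |
|---|---|---|
| None | $\Theta(\kappa)$ | Yue et al. |
| Diagonal Lipschitz Hessian, averaged out | faster rate begins after $\tilde\Theta(\kappa)$ | Wang et al. |
| $\nabla^2f\succeq-\rho I$ | $\tilde O(\sqrt{L(\mu+\rho)}/\mu)$ | via Carmon et al. (2018) |
| Commuting Hessians, unique minimizer | $\tilde O(\kappa^{3/4})$ | via Hermant |
| $\rho$-co-diagonalizable | $O(\sqrt\kappa\log\kappa+\sqrt{L\rho}/\mu)$ | this paper |

*Table 1: Global guarantees under PL.*

The ingredients of Algorithm 1 are known. Aggregated momentum is due to Lucas et al. (2019) and was analyzed by Danilova (2022). Exponential step lengths appear in the continuized method of Even et al. (2021), and in the form used here in Zhang and Cutkosky (2024).

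## 3 Analysis

### 3.1 Why do prior approaches fall short?

A one-dimensional PL function can have a long plateau followed by a narrow well. A heavy ball lingers on the plateau, crosses the well quickly, and climbs to nearly its old height. Friction weak enough to allow acceleration barely acts during the crossing.

In high dimension, different coordinates cross their wells at different times. There may be no iteration at which the total kinetic energy is large, and none at which the gradient is small.

We therefore let each coordinate choose its own time. Friction at all dyadic time scales removes a fixed share, up to logarithms, of each coordinate's *peak* kinetic energy. We then apply the PL inequality at a point assembled from different moments of the trajectory, which the algorithm need never visit.

### 3.2 New analysis

Throughout this subsection $f$ is $L$-smooth. Define the energy, the dissipation, and the discounted dissipation up to epoch $k$:
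$$V_t=f(w_t)-f_*+\frac1{4L}\sum_jc_j\|m_t^j\|^2,\qquad D_t=\frac1{4L}\Big(\|g_t\|^2+\sum_jc_j2^{-j}\|m_{t-1}^j\|^2\Big),$$
$$B_k=\tfrac12B_{k-1}+\sum_{t=kT+1}^{(k+1)T}D_t,\qquad B_{-1}=0 .$$

**Lemma 1 (energy).** For all $t\ge1$, we have $\mathbb EV_t\le\mathbb EV_{t-1}-\mathbb ED_t$.

The next lemma is a chaining bound in the style of the Rademacher–Menshov inequality. The maximum is taken separately in each coordinate.

**Lemma 2 (peak momentum).** In any orthonormal basis, let
$$M_i=\max\{|m^j_{t,i}|:1\le j\le n,\ kT\le t\le(k+1)T\}.$$
Then $\|M\|^2\le16Ln^2B_k$.

Co-diagonalization enters only through the following deterministic statement.

**Lemma 3 (asynchronous stopping).** Let $\gamma:[0,\ell]\to\mathbb R^d$ be a polygonal path parametrized by arc length. Suppose $f$ is $\rho$-co-diagonalizable on the closed ball of radius $\ell$ about $\gamma(0)$, and use the corresponding basis. For arbitrary $\theta_1,\dots,\theta_d\in[0,\ell]$, put
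$$y_i=\gamma_i(\theta_i),\qquad p_i=\partial_if(\gamma(\theta_i)).$$
Then
$$\|\nabla f(y)-p\|\le5\rho\ell,\qquad\Big|f(y)-f(\gamma(0))-\sum_i\int_0^{\theta_i}\partial_if(\gamma)\,\gamma_i'\Big|\le\frac{\rho\ell^2}2 .$$

We apply this to the path $\gamma$ of epoch $k$, which joins $w_{kT},z_{kT+1},w_{kT+1},\dots,z_{(k+1)T},w_{(k+1)T}$. Let $\ell$ be its length. Write $\mathbb E_k$ for expectation conditional on the first $kT$ iterations. Given those iterations, fix an orthonormal basis and choose times as follows.

- If $\partial_if$ vanishes somewhere on $\gamma$, let $\tau_i=\theta_i$ be the first such time.
- Otherwise let $\tau_i=\ell$, and let $\theta_i$ be the time of a query point $z_t$ that minimizes $|g_{t,i}|$ over the epoch.

Define $p$ as in Lemma 3, and let $A=\sum_i\int_0^{\tau_i}|\partial_if(\gamma)|\,|\gamma_i'|$.

**Lemma 4 (one epoch).**
$$\mathbb E_k\ell^2\le\frac{64}\nu\,\mathbb E_kB_k,\qquad\|p\|^2\le18\nu B_k,\qquad\mathbb E_kA\le26n^2\,\mathbb E_kB_k .$$

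These lemmas are proved in Appendices A–D.

### 3.3 Main theorem

**Theorem 2.** Let $f$ be $L$-smooth and $\mu$-PL, and let $n\ge2$. Suppose that, for every $x$, the function $f$ is $\nu$-co-diagonalizable on the closed ball about $x$ of radius
$$r(x)=\frac{\sqrt{2\mu(f(x)-f_*)}}{\nu},$$
in a basis that may depend on $x$. Then, for every $w_0$ and every $t\ge0$, Algorithm 1 satisfies
$$\mathbb Ef(w_t)-f_*\le2\exp\Big(-\frac{t}{80\,Tn^2+32000\,\kappa/T}\Big)\big(f(w_0)-f_*\big).$$

The proof is in Appendix E. We have not optimized the constants.

**Corollary 1.** Let $f$ be $L$-smooth, $\mu$-PL and $\rho$-co-diagonalizable, with $0\le\rho\le L$. Let $T$ be the largest power of two not exceeding $4\min\{\sqrt{L/\rho},\sqrt\kappa/\log\kappa\}$. For $\epsilon\le\frac12$, we have $\mathbb Ef(w_t)-f_*\le\epsilon(f(w_0)-f_*)$ after
$$O\Big(\Big(\sqrt\kappa\log\kappa+\frac{\sqrt{L\rho}}\mu\Big)\log\frac1\epsilon\Big)$$
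iterations.

*Proof.* This choice gives $T\ge4$ and $\nu\ge\rho$. It also gives $Tn^2=O(\sqrt\kappa\log\kappa)$ and $\kappa/T\le\max\{\sqrt{L\rho}/\mu,\sqrt\kappa\log\kappa\}$. ∎

One can avoid knowing $\mu$ and $\rho$. For $i=2,3,\dots$ and each $n=2,\dots,i$, restart the algorithm from its last output and run $2^i$ iterations. By Lemma 1, no run increases $\mathbb Ef$. If $R$ is the bound in Corollary 1, this schedule reaches the same accuracy in $O(R\log R)$ iterations.

A single momentum vector already gives a polynomial speed-up.

**Corollary 2 (one momentum parameter).** Under the assumptions on $f$ in Corollary 1, set $c_n=1$ and $c_j=0$ for $j<n$. Let $T$ be the largest power of two not exceeding $4\min\{\sqrt{L/\rho},\kappa^{2/5}\}$. Then $O\big((\kappa^{3/5}+\sqrt{L\rho}/\mu)\log\frac1\epsilon\big)$ iterations suffice.

This is also proved in Appendix E.

### 3.4 The dependence on $\rho$ is optimal

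**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $L\ge C\mu$, $0\le\rho\le L$ and $0<\epsilon\le c$. There are a dimension $d$ and a distribution over pairs $(f,w_0)$, with $f$ always $L$-smooth, $\mu$-PL and $\rho$-co-diagonalizable, such that every randomized algorithm that is given $w_0$ and at most
$$c\,\frac{\sqrt{L(\mu+\rho)}}\mu\log\frac1\epsilon$$
queries to $(f,\nabla f)$ returns a point $\hat w$ with $f(\hat w)-f_*>\epsilon(f(w_0)-f_*)$ with probability at least $\frac12$.

The proof is in Appendix F. It uses a quadratic chain with non-convex wells, as in Carmon et al. (2021), and geometric weights, as in Yue et al. (2023). To handle randomized algorithms, we put a random rotation on each link and disclose the rotations on a fixed schedule. Zhang et al. (2026) use a related disclosure argument. Our dimension is exponential in the number of queries.

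Whether the factor $\log\kappa$ is needed for small $\rho$ remains open, as does the deterministic complexity.

## 4 Examples

### 4.1 Example 1: weakly coupled coordinates

Let $f(w)=\sum_i\phi_i(\langle u_i,w\rangle)+h(w)$, where $(u_i)$ is an unknown orthonormal basis and $h$ is any $\rho$-smooth function. Then $f$ is $\rho$-co-diagonalizable, so Corollary 1 applies whenever $f$ is smooth and PL. The $\phi_i$ may have negative curvature of order $L$, and the minimizer need not be unique.

### 4.2 Example 2: averaged-out non-convexity

Wang et al. (2022) state their eventual rate in terms of the average Hessian. For commuting Hessians, that rate can be reached from the start, up to logarithms and with no dependence on $\mu$.

**Proposition 1.** Let $f$ be $L$-smooth and $0$-co-diagonalizable, with minimizer $w_*$. Suppose that, for some $\lambda_*>0$ and all $w$,
$$\int_0^1\nabla^2f(w_*+\theta(w-w_*))\,d\theta\succeq\lambda_*I .$$
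Put $\kappa_*=L/\lambda_*$, and let $T$ be the smallest power of two that is at least $8\sqrt{\kappa_*\log(2\kappa_*)}$. Restarted every $T$ iterations, Algorithm 1 reduces the expected gap by a factor $\epsilon\le\frac12$ in $O(\sqrt{\kappa_*}\log^{5/2}(2\kappa_*)\log\frac1\epsilon)$ iterations.

### 4.3 Example 3: over-parametrized generalized linear models

**Proposition 2.** Let $f(w)=\sum_{i=1}^N\phi_i((Xw)_i)$, where $X\in\mathbb R^{N\times d}$ satisfies $I\preceq XX^\top\preceq\chi^2I$. Suppose each $\phi_i$ is $\mu$-PL and $(L/\chi^2)$-smooth, with $\mu\le L/\chi^2$. For a suitable $n$, Algorithm 1 reduces the expected gap by a factor $\epsilon\le\frac12$ in $O(\sqrt{\chi\kappa}\,\log\kappa\,\log\frac1\epsilon)$ iterations.

For rescaled Gaussian data with $d\ge2N$, we have $\chi=O(1)$ with high probability. The square-root rate then holds although the Hessians generally do not commute. Both propositions are proved in Appendix G.

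## A Proof of Lemma 1

The iterates have finite moments of all orders, because $\nabla f$ is Lipschitz and the $s_t$ have finite moments. For $s\sim\mathrm{Exp}(1)$ and measurable $h$ of polynomial growth, Fubini's theorem gives
$$\mathbb E\int_0^sh(r)\,dr=\int_0^\infty h(r)e^{-r}dr=\mathbb Eh(s).\tag{1}$$
Apply this conditionally on the past, with $h(r)=\langle\nabla f(w_{t-1}+rv_{t-1}),v_{t-1}\rangle$. It yields $\mathbb Ef(z_t)=\mathbb Ef(w_{t-1})+\mathbb E\langle g_t,v_{t-1}\rangle$.

Smoothness gives $f(w_t)\le f(z_t)-\|g_t\|^2/(2L)$. Since $\sum_jc_j=1$, we also have
$$\frac1{4L}\sum_jc_j\|m_t^j\|^2=\frac1{4L}\sum_jc_j\beta_j^2\|m_{t-1}^j\|^2-\langle g_t,v_{t-1}\rangle+\frac{\|g_t\|^2}{4L}.$$
Add these three relations and use $\beta_j^2\le1-2^{-j}$. ∎

## B Proof of Lemma 2

Fix a coordinate and drop its index. Put $\beta_0=0$, $m_0^0=0$ and $m_t^0=g_t$. The differences $\delta_t^j=m_t^j-m_t^{j-1}$ satisfy
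$$\delta_t^j=\beta_{j-1}\delta_{t-1}^j+2^{-j}m_{t-1}^j,\qquad\text{so}\qquad\delta_t^j=2^{-j}\sum_{u=1}^t\beta_{j-1}^{t-u}m_{u-1}^j .$$
We have $\sum_u\beta_{j-1}^{t-u}\le2^{j-1}$ and $\beta_{j-1}\le e^{-2/T}$. By Cauchy–Schwarz,
$$(\delta_t^j)^2\le\frac12\sum_{u=1}^te^{-2(t-u)/T}\,2^{-j}(m_{u-1}^j)^2 .$$
Next, $(m_t^j)^2\le2g_t^2+2n\sum_l(\delta_t^l)^2$ and $2nc_l\ge1$. Hence
$$\max_j(m_t^j)^2\le2n^2\sum_{u=1}^te^{-2(t-u)/T}\Big(g_u^2+\sum_lc_l2^{-l}(m_{u-1}^l)^2\Big).\tag{2}$$
If $kT\le t\le(k+1)T$ and $u\le t$ lies in epoch $k'$, then $e^{-2(t-u)/T}\le2\cdot2^{k'-k}$. This weight does not depend on $t$. Maximize over $t$ and then sum over coordinates to get $\|M\|^2\le4n^2\cdot4LB_k$. ∎

## C Proof of Lemma 3

We use two facts.

**(a)** Suppose that for every $i$, both $x_i$ and $x_i'$ are values of $\gamma_i$ on an interval $I$. Then $\|x-x'\|\le|I|$. Indeed, $|x_i-x_i'|\le\int_I|\gamma_i'|$, and the vector of these integrals has norm at most $\int_I\|\gamma'\|$. In particular, all points used below lie in the ball.

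**(b)** If two points $x,x'$ of the ball agree on a coordinate set $S$, then
$$\|P_S(\nabla f(x)-\nabla f(x'))\|\le\rho\|x-x'\| .$$
To see this, integrate the Hessian along the segment and use $P_S\Lambda(x-x')=0$ for every diagonal $\Lambda$.

*Function value.* Let $y_i(t)=\gamma_i(\min\{t,\theta_i\})$ and $S_t=\{i:\theta_i>t\}$. Then
$$f(y)-f(\gamma(0))=\int_0^\ell\langle P_{S_t}\nabla f(y(t)),\gamma'(t)\rangle\,dt .$$
The points $y(t)$ and $\gamma(t)$ agree on $S_t$. By (a) and (b), replacing $y(t)$ with $\gamma(t)$ changes the integrand by at most $\rho t$. Integrating gives the claim.

*Gradient.* We may assume $\ell>0$. At level $j\ge0$, partition $[0,\ell]$ into $2^j$ equal intervals, half-open except for the last. For such an interval $I$, with left endpoint $a$, let $S_I=\{i:\theta_i\in I\}$. Define $y^I_i=y_i$ for $i\in S_I$, and $y_i^I=\gamma_i(a)$ otherwise. Put
$$p^{(j)}=\sum_{I\text{ at level }j}P_{S_I}\nabla f(y^I).$$
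Then $p^{(0)}=\nabla f(y)$. For $i\in S_I$, fact (a) gives $\|y^I-\gamma(\theta_i)\|\le|I|$, so $p^{(j)}\to p$.

Let $I'$ be one half of a level-$j$ interval $I$. The points $y^I$ and $y^{I'}$ agree on $S_{I'}$ and are within $2^{-j}\ell$ of each other. The $2^{j+1}$ sets $S_{I'}$ partition the coordinates, so (b) gives
$$\|p^{(j+1)}-p^{(j)}\|\le2^{(j+1)/2}\,2^{-j}\rho\ell .$$
The sum over $j\ge0$ is $\sqrt2\rho\ell/(1-2^{-1/2})\le5\rho\ell$. ∎

## D Proof of Lemma 4

Shift time so that the epoch is $t=1,\dots,T$. The vectors $m_0^j$ may now be nonzero. We repeatedly use $\sum_{t=1}^TD_t\le B_k$.

*Length.* By Cauchy–Schwarz,
$$\ell^2\le2T\sum_{t=1}^T\big(s_t^2\|v_{t-1}\|^2+\|g_t\|^2/L^2\big).$$
Jensen's inequality gives $\|v_{t-1}\|^2\le\frac T{4L^2}\sum_jc_j2^{-j}\|m_{t-1}^j\|^2$. Also $s_t$ is independent of $v_{t-1}$, and $\mathbb Es_t^2=2$. Hence
$$\mathbb E_k\ell^2\le\frac{4T^2}L\sum_t\mathbb E_kD_t\le\frac{64}\nu\mathbb E_kB_k .$$

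*The vector $p$.* If $\partial_if$ vanishes on the path, then $p_i=0$. Otherwise all $g_{t,i}$ have the same sign and $|g_{t,i}|\ge|p_i|$. Let $\omega_t=\min\{t,T-t\}$, so that $\sum_t\omega_t=T^2/4$. Using $g_t=m_t^n-\beta_nm_{t-1}^n$ and summing by parts,
$$\frac{T^2}4|p_i|\le\Big|\sum_{t=1}^T\omega_tg_{t,i}\Big|=\Big|\sum_{t=0}^{T-1}(\omega_t-\beta_n\omega_{t+1})m_{t,i}^n\Big|\le\frac32\sum_{t=0}^{T-1}|m_{t,i}^n| .$$
Thus $\|p\|^2\le36T^{-3}\sum_{t=0}^{T-1}\|m_t^n\|^2$. Since $c_n\ge\frac12$, we have $\|m_{t-1}^n\|^2\le8LTD_t$. Therefore $\|p\|^2\le288LT^{-2}B_k=18\nu B_k$.

*The quantity $A$.* The segment from $z_t$ to $w_t$ has length $\|g_t\|/L$, and $\|\nabla f\|\le2\|g_t\|$ on it. These segments contribute at most $\sum_t2\|g_t\|^2/L\le8B_k$.

For the other segments, call coordinate $i$ *active* at a point of a path if $\partial_if$ has not vanished up to and including that point. Condition on the first $t-1$ iterations, and extend the path from $w_{t-1}$ along the ray $w_{t-1}+rv_{t-1}$, $r\ge0$. Let $h_i(r)$ equal $|\partial_if|$ at that point if $i$ is active there, and zero otherwise.

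The function $h_i$ does not depend on $s_t$. By (1), the expected contribution of coordinate $i$ on the segment from $w_{t-1}$ to $z_t$ is
$$\mathbb E_k\Big[|v_{t-1,i}|\int_0^{s_t}h_i\Big]=\mathbb E_k\Big[|v_{t-1,i}|\,|g_{t,i}|\,\mathbf 1\{i\text{ is active at }z_t\}\Big].$$
The indices at which $i$ is active form an initial segment $1,\dots,t'$, on which $g_{t,i}$ has constant sign. Consequently,
$$\sum_{t=1}^{t'}|g_{t,i}|=\Big|m_{t',i}^n-m_{0,i}^n+\frac1T\sum_{t=0}^{t'-1}m_{t,i}^n\Big|\le3M_i .$$
Also $|v_{t-1,i}|\le M_i/(2L)$. By Lemma 2, these segments contribute at most $\frac3{2L}\mathbb E_k\|M\|^2\le24n^2\mathbb E_kB_k$ in expectation. Finally, $24n^2+8\le26n^2$. ∎

## E Proofs of Theorem 2 and Corollary 2

**Theorem 2.** Condition on the first $kT$ iterations. Put $x=w_{kT}$ and fix the basis that the hypothesis provides at $x$. We claim that, for every outcome of epoch $k$,
$$f(x)-f_*\le A+\frac{\nu\ell^2}2+\frac{(\|p\|+5\nu\ell)^2}{2\mu}.\tag{3}$$
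If $\ell>r(x)$, this follows from $f(x)-f_*=\nu^2r(x)^2/(2\mu)$.

If $\ell\le r(x)$, Lemma 3 applies. Since $\theta_i\le\tau_i$, it gives a point $y$ with
$$f(x)-f(y)\le A+\nu\ell^2/2,\qquad\|\nabla f(y)\|\le\|p\|+5\nu\ell .$$
The PL inequality at $y$ now gives (3).

By Lemma 4 and Minkowski's inequality,
$$\mathbb E_k(\|p\|+5\nu\ell)^2\le(\sqrt{18}+40)^2\,\nu\,\mathbb E_kB_k\le2000\,\nu\,\mathbb E_kB_k .$$
By Lemma 2, the momentum part of $V_{kT}$ is at most $\|M\|^2/(4L)\le4n^2B_k$. Taking $\mathbb E_k$ in (3), we obtain
$$V_{kT}\le(30n^2+32+1000\nu/\mu)\,\mathbb E_kB_k .\tag{4}$$
Neither side depends on the basis, so we can take full expectations.

Let $b_k=\mathbb EB_k$ and $\Psi_k=\mathbb EV_{kT}+\frac12b_{k-1}$. Lemma 1 gives $\mathbb EV_{(k+1)T}\le\mathbb EV_{kT}-(b_k-\frac12b_{k-1})$, which is
$$\Psi_{k+1}\le\Psi_k-\tfrac12b_k .$$
By (4) and $\frac12b_{k-1}\le b_k$, we have $\Psi_k\le\frac12\Gamma b_k$, where $\Gamma=80n^2+2000\nu/\mu$. Hence $\Psi_k\le e^{-k/\Gamma}(f(w_0)-f_*)$.

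For general $t$, take $k=\lfloor t/T\rfloor$ and use $\mathbb Ef(w_t)-f_*\le\mathbb EV_t\le\Psi_k$. The theorem follows because $e^{1/\Gamma}\le2$ and $T\Gamma=80Tn^2+32000\kappa/T$. ∎

**Corollary 2.** In each coordinate, $m_t=\beta_nm_{t-1}+g_t$ and $2|m_{t-1}g_t|\le T^{-1/2}m_{t-1}^2+T^{1/2}g_t^2$. Hence
$$m_t^2\le e^{-2/T}m_{t-1}^2+2\sqrt T\,\big(g_t^2+m_{t-1}^2/T\big).$$
So (2) holds for the one vector in use, with $\sqrt T$ in place of $n^2$. The rest of the proof needs only $\sum_jc_j=1$ and $c_n\ge\frac12$. The denominator in Theorem 2 becomes $O(T^{3/2}+\kappa/T)$, and the stated choice of $T$ gives the result. ∎

## F Proof of Theorem 3

### F.1 The construction

Let $b,K,N,d_0$ be positive integers, and let $q=1-\frac1{200bK}$. Then $q^{100bK}\ge\frac12$. Take independent Haar-distributed orthogonal matrices $U_1,\dots,U_N$ of size $d_0$. Fix a unit vector $u_0$ and set $u_k=U_ku_{k-1}$.

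For a point $w$ with blocks $w^{(1)},\dots,w^{(N)}\in\mathbb R^{d_0}$, put $x_0=u_0$ and
$$x_k=q^{-k/2}w^{(k)},\qquad e_k=x_k-u_k,\qquad r_k=\|e_k\| .$$
In particular $r_0=0$. Fix a smooth $h:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
$$\psi(r)=\int_0^rh(s)s\,ds,\qquad\zeta(r)=\int_0^r(1-h(s/4))s\,ds,\qquad W_k(x)=\psi(\|x-u_k\|)+\zeta(\|x\|),$$
$$Q(w)=\frac{b^2}2\sum_{k=1}^Nq^k\|x_k-U_kx_{k-1}\|^2,\qquad F(w)=Q(w)+\sum_{k=1}^Nq^kW_k(x_k).$$
Note that $x_k-U_kx_{k-1}=e_k-U_ke_{k-1}$. Both $Q$ and $F$ have minimum value $0$, attained at the point $w_*$ where all $e_k=0$.

We have $\|\nabla^2Q\|\le4b^2$, and $\|\nabla^2W_k\|\le C_0$ for an absolute constant $C_0$. Hence $F$ is $(4b^2+C_0)$-smooth. It is $C_0$-co-diagonalizable in an eigenbasis of $\nabla^2Q$.

For a scalar sequence $\alpha$, write $|\alpha|_q^2=\sum_{k=1}^Nq^k\alpha_k^2$. Thus $|r|_q=\|w-w_*\|$.

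### F.2 The PL inequality

**Lemma 5.** There is an absolute constant $C_1$ such that $F$ is $\frac1{C_1K}$-PL. If $K=1$, then $Q$ is $\frac1{C_1}$-strongly convex.

*Proof.* For $K=1$, the triangle inequality gives $\sqrt{2Q}\ge b(1-\sqrt q)|r|_q\ge|r|_q/400$. This proves the second claim.

For the first, let $G_k=q^{-k}\|\nabla_{x_k}F\|$, so that $|G|_q=\|\nabla F(w)\|$. Let $a_k=\langle\nabla W_k(x_k),e_k\rangle/r_k$, with $a_k=0$ if $r_k=0$. We have $\langle x_k,e_k\rangle\ge0$ when $\|x_k\|\ge1$. When $r_k\ge3$, we have $\|x_k\|\ge2$ and $\langle x_k,e_k\rangle\ge r_k(r_k-1)$. Therefore
$$a_k\ge(r_k-3)_+\ \text{ always},\qquad a_k\ge r_k\ \text{ if }r_k\le\tfrac14 .$$
Put $\sigma_k=b^2q^k(r_k-r_{k-1})$ for $k\le N$, and $\sigma_{N+1}=0$. Pairing $\nabla_{x_k}F$ with $e_k/r_k$ gives
$$\sigma_k-\sigma_{k+1}+q^ka_k\le q^kG_k .\tag{5}$$
This also holds when $r_k=0$, since the left side is then nonpositive.

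For nondecreasing $\varphi$ with $\varphi(0)=0$, summation by parts gives $\sum_k(\sigma_k-\sigma_{k+1})\varphi(r_k)\ge0$. Multiplying (5) by $(r_k-3)_+$ and summing therefore yields
$$|(r-3)_+|_q\le|G|_q .\tag{6}$$
Now multiply (5) by $r_k$ and sum. If every $r_k\le\frac14$, we get $|r|_q\le|G|_q$. Otherwise let $j$ be the first index with $r_j>\frac14$. Since $a_k\ge r_k-3\cdot\mathbf 1\{k\ge j\}$, we get
$$|r|_q\le|G|_q+3\sqrt{200bKq^j}.\tag{7}$$

We claim that $|G|_q^2\ge\delta^2bq^j$, where $\delta=\frac1{200}$. Suppose not. Multiply (5) by $r_k$, sum over $k<j$, and use $G_kr_k\le\frac12(G_k^2+r_k^2)$. This gives
$$\sigma_jr_j\ge q^j\Big(b^2\sum_{k\le j}(r_k-r_{k-1})^2+\frac12\sum_{k<j}r_k^2\Big)-\frac12|G|_q^2\ge\frac{bq^j}2(r_j^2-\delta^2).$$
The last step follows by summing $r_k^2-r_{k-1}^2\le r_{k-1}^2/b+2b(r_k-r_{k-1})^2$ over $k\le j$. Thus $\sigma_j\ge bq^j/10$.

For $j\le k\le\min\{j+100b,N+1\}$, inequality (5) and Cauchy–Schwarz give
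$$\sigma_k\ge\sigma_j-\sqrt{100bq^j}\,|G|_q\ge bq^j/20 .$$
Since $\sigma_{N+1}=0$, we must have $j+100b\le N$. Throughout this range, $r_k-r_{k-1}\ge1/(20b)$. Hence $r_k\ge4$ for $j+80b\le k\le j+100b$. It follows that $|(r-3)_+|_q^2\ge10bq^j$, which contradicts (6). This proves the claim.

Together with (7), the claim shows that $|r|_q=O(\sqrt K)\,|G|_q$ in all cases. Since $a_k\ge0$, we have $2Q\le\langle\nabla F,w-w_*\rangle\le|G|_q|r|_q$. Also $W_k(x_k)\le C_0r_k^2/2$. Hence $F=O(K)\|\nabla F\|^2$. ∎

### F.3 Information travels slowly along the chain

Consider a player who knows $u_0$. In step $t$, it submits one vector for each $k$. It receives their images under the matrices $U_k$, or under the matrices $U_k^\top$, with the direction for each step fixed in advance. At the end of step $t$, the whole matrix $U_t$ is disclosed.

**Lemma 6.** Let $t\le\bar t<d_0$ and $k>t$. Every unit vector $a$ computed after $t$ steps satisfies $\mathbb E\langle a,u_k\rangle^2\le2^{\bar t}/(d_0-\bar t)$.

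*Proof.* Fix the player's private randomness. For $k>t$, the history determines $U_k$ on a subspace $S_k^t$. We may assume that each submitted vector is a unit vector orthogonal to the known part of the domain, or of the range for $U_k^\top$. This only adds information, and it makes $\dim S_k^t=t$.

By Haar invariance and induction on $t$, the matrices $U_k$ with $k>t$ are conditionally independent given the history. Each restricts to a uniformly random isometry from $(S_k^t)^\perp$ onto $(U_kS_k^t)^\perp$.

Let $\pi_k^t$ be the expected squared norm of the projection of $u_{k-1}$ onto $S_k^t$. Put $\pi^t=\max_{k>t}\pi_k^t$ and $\eta=1/(d_0-\bar t)$. Condition on the history and on $U_1,\dots,U_{k-1}$. Then $U_k$ sends the component of $u_{k-1}$ orthogonal to $S_k^t$ to a uniform point on a sphere of radius at most $1$ in a subspace of dimension $d_0-t$. Hence
$$\mathbb E\langle a,u_k\rangle^2\le\pi^t+\eta\qquad(k>t).$$
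For $k>t+1$, submitting $a$ in step $t+1$ increases $\pi_k^t$ by $\mathbb E\langle a,u_{k-1}\rangle^2$ or by $\mathbb E\langle a,u_k\rangle^2$, according to the direction. So $\pi^{t+1}+\eta\le2(\pi^t+\eta)$. Since $\pi^0=0$, the lemma follows. ∎

### F.4 Conclusion

Let $C=C_1(4+C_0)$. There are two cases.

- If $\rho\ge C\mu$, take $K=\lfloor\rho/(C\mu)\rfloor$ and $f=C_1K\mu F$.
- Otherwise take $K=1$ and $f=C_1\mu Q$.

In both cases let $b=\lfloor\sqrt{L/(CK\mu)}\rfloor\ge1$. By Section F.1 and Lemma 5, $f$ is $L$-smooth, $\mu$-PL and $\rho$-co-diagonalizable. Moreover,
$$bK=\Theta\big(\sqrt{L(\mu+\rho)}/\mu\big).$$

Let $R$ be the query budget. Put $\bar t=b+2R$ and $N=\bar t+100bK$. Define $w_0$ by $x_k=(1-k/b)_+u_k$. Since $\psi\le\frac18$,
$$Q(w_0)\le F(w_0)\le b/2+25bK\le26bK .$$

The player of Section F.3 simulates the algorithm. It first waits $b$ steps, which reveals $w_0$. For a query chosen after $t$ steps, it spends two steps obtaining all $U_kx_{k-1}$ and $U_k^\top x_k$. It knows $u_1,\dots,u_t$, and it answers as if $r_k\ge\frac12$ for every $k>t$. If that is so, the answer is exact, because $\psi$ is constant on $[\frac12,\infty)$.

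If $r_k<\frac12$, then $\langle x_k/\|x_k\|,u_k\rangle^2>\frac34$. Treat the output as one more query. By Lemma 6 and Markov's inequality, the probability that the player's assumption ever fails is at most
$$\frac43(R+1)N\,\frac{2^{\bar t}}{d_0-\bar t}.$$
This is at most $\frac12$ when $d_0$ is large enough.

Outside that event, the simulation is exact and the output has $r_k\ge\frac12$ for all $k>\bar t$. We have $\sum_{k>\bar t}q^k\ge50bKq^{\bar t}$. Use $\psi(\frac12)\ge\frac1{32}$ in the first case, and strong convexity of $Q$ in the second. For an absolute $c'>0$, this gives
$$\frac{f(\hat w)-f_*}{f(w_0)-f_*}\ge c'q^{b+2R}\ge\frac{c'}2\exp\Big(-\frac R{50bK}\Big).$$
The right side exceeds $\epsilon$ whenever $R\le25bK\log\frac1\epsilon$ and $\epsilon<(c'/2)^2$. ∎

## G Proofs of Propositions 1 and 2

**Proposition 1.** Translate and rotate so that $w_*=0$ and $f$ is separable. Then $\partial_if(w)/w_i\ge\lambda_*$ whenever $w_i\ne0$. Consider epoch $0$ and a coordinate with $w_{0,i}>0$. The negative case is symmetric, and a zero coordinate stays at zero.

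Let $\xi_t=w_{t,i}$ if $\gamma_i$ has not vanished by the time the path reaches $w_t$, and let $\xi_t=0$ otherwise. If $\xi_t>0$, then all earlier partial derivatives were positive, so $\gamma_i$ has been nonincreasing. Thus $g_{u,i}\ge\lambda_*\xi_t$ for $u\le t$.

Since $\beta_n^T\ge\frac14$ and $c_n\ge\frac12$, this gives $-v_{t,i}\ge t\xi_t/(16\kappa_*)$. Therefore $\xi_{t+1}\le\xi_t\exp(-s_{t+1}t/(16\kappa_*))$, and
$$\mathbb E\xi_T^2\le\xi_0^2\prod_{t<T}\Big(1+\frac t{8\kappa_*}\Big)^{-1}\le\xi_0^2\Big(1+\frac T{16\kappa_*}\Big)^{-T/2}\le\frac{\xi_0^2}{2\kappa_*}.$$
The point $y$ with $y_i=\gamma_i(\tau_i)$ thus satisfies
$$\mathbb Ef(y)-f_*\le\frac{\lambda_*}4\|w_0\|^2\le\frac12(f(w_0)-f_*).$$
By separability, $f(w_0)-f(y)\le A$. Lemmas 4 and 1 give $\mathbb EA\le26n^2(f(w_0)-\mathbb Ef(w_T))$. So each run of $T$ iterations multiplies the expected gap by at most $1-1/(52n^2)$. ∎

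**Proposition 2.** Let $\Phi(\xi)=\sum_i\phi_i(\xi_i)$. This function is separable and $\mu$-PL, and $\inf\Phi=f_*$ because $X$ is onto. With $Y=(XX^\top)^{-1}X$, we have $\nabla\Phi(Xw)=Y\nabla f(w)$, $\|Y\|\le1$ and $\|X\|\le\chi$.

Define $\tau_i,\theta_i,p,A$ using $\Phi$ and the path $X\gamma$. Separability and the PL inequality give
$$f(w_{kT})-f_*\le A+\|p\|^2/(2\mu).$$
Inequality (2) holds for each coordinate of $Ym_t^j$ and of $Xm_t^j$, since these sequences obey the same recursion. Their vectors of maxima therefore satisfy $\|M^Y\|^2\le16Ln^2B_k$ and $\|M^X\|^2\le16\chi^2Ln^2B_k$.

Repeat Appendix D with $Yg_t$ as the gradients and $Xv_t$ as the velocities. This gives $\|p\|^2\le18\nu B_k$ and
$$\mathbb E_kA\le\frac3{2L}\mathbb E_k\big[\|M^Y\|\,\|M^X\|\big]+8\chi\,\mathbb E_kB_k\le26\chi n^2\,\mathbb E_kB_k .$$
Appendix E now yields the bound of Theorem 2 with denominator $O(\chi Tn^2+\kappa/T)$. Choose a power of two $T\ge4$ of order $\sqrt{\kappa/\chi}/\log\kappa$, which is possible because $\kappa\ge\chi^2$. ∎
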